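# Optimum Path Packing by Linear Programming: The Case of Two Terminal Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that every linear description of the path packing polytope of the complete graph $K_t$ with two terminal pairs has $2^{\Omega(t^{1/36})}$ inequalities, however many additional variables it uses. Approximate descriptions are large as well. A linear relaxation whose constraints do not depend on the edge lengths, and whose value is within a factor $t^{1/60}$ of the optimum for all nonnegative lengths, needs $2^{\Omega(t^{1/60})}$ inequalities. Both bounds hold for edge disjoint and for node disjoint paths. They extend to every undirected graph that has a $K_t$ minor with the four terminals in different branch sets, for example to a two-layer grid with consecutive terminals on its boundary. No complexity assumption is made, and the optimization problems themselves are solvable in polynomial time.

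## 1 Introduction

The path packing polytope of a graph with $k$ terminal pairs is the convex hull of the incidence vectors of all edge sets that contain edge disjoint paths joining these pairs. For $k=1$ it is the projection of a small network flow polytope. Grötschel, Martin and Weismantel [9] described it completely for wheels with consecutive terminal pairs and gave a polynomial time algorithm for that case. They asked for which larger classes of graphs and terminals such algorithms and descriptions exist.

Much is now known about algorithms. Borradaile, Nayyeri and Zafarani [2] solved the node disjoint problem for consecutive pairs on a face of a planar graph. Björklund and Husfeldt [1] gave a randomized polynomial time algorithm for two pairs and unit lengths in arbitrary undirected graphs. Recently Zhao and Xiao [19] obtained a deterministic polynomial time algorithm for every fixed $k$ and all nonnegative rational lengths. One may therefore hope that, for fixed $k$, the polytope is the projection of a polyhedron with polynomially many facets, or at least that a relaxation of polynomial size gives good lower bounds.

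We show that both hopes fail already for $k=2$. Suppose that the graph has a $K_t$ minor and that the terminals lie in different branch sets. Then an exact formulation needs $2^{\Omega(t^{1/36})}$ inequalities. A relaxation that loses at most a factor $t^{1/60}$ for all lengths in $\{0,1\}$ needs $2^{\Omega(t^{1/60})}$ inequalities. As usual, the constraints may depend on the graph and the terminals but not on the lengths. Consequently, a class of graphs can have formulations of polynomial size for all choices of two pairs only if its clique minors have polylogarithmic size. As a by-product, monotone formulas that recognize nonplanar graphs on $t$ nodes have size $2^{\Omega(t^{1/36})}$.

Lower bounds for formulations with additional variables go back to Yannakakis [18]. Fiorini et al. [6] proved such bounds for several $\mathcal{NP}$-hard problems. The principal tractable example is the matching polytope, by a theorem of Rothvoß [14], together with relatives such as the odd cut dominant [17]. Braun and Pokutta [4] extended the matching bound to approximations. Read for odd cuts, their result excludes every constant factor. We know of no earlier superpolynomial bound for a fixed number of disjoint paths with nonnegative lengths in undirected graphs, and we do not obtain ours by a reduction from matching.

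The inequalities behind our bound say that two paths in a disc must meet if their ends alternate on the boundary. This is the obstruction in the two paths theorem of Seymour [15] and Thomassen [16]. We use two known methods. The first approximates a nonnegative matrix factorization by a sum of nonnegative functions of few variables, after a decomposition into well spread pieces [5], [8], [12]. The second compares linear with quadratic growth in the number of violations [14], [7]. The new ingredients are a family of drawings in which the place of the unavoidable crossing is concealed (Section 3), and a way to apply the first method to planar graphs (Sections 4 and 5). The theorems of [5], [8], [12] do not apply directly, because the pieces of disjoint paths cannot be chosen independently.

## 2 The Path Packing Polytope and Its Relaxations

Let $G=(V,E)$ be an undirected graph and $\mathcal T=\{\{l_1,r_1\},\dots,\{l_k,r_k\}\}$ a list of pairs formed from $2k$ distinct nodes. A *path packing* is an edge set that contains mutually edge disjoint $[l_i,r_i]$-paths, $i=1,\dots,k$. A *linkage* is the edge set of $k$ such paths that are mutually node disjoint. We assume that a linkage exists. We write $\chi^P$ for the incidence vector of $P\subseteq E$, set $x(F):=\sum_{e\in F}x_e$, and define
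$$\mathrm{PP}(G,\mathcal T):=\operatorname{conv}\{\chi^P\mid P\text{ is a path packing}\}.$$

**Definition 2.1** *A* relaxation of size $R$ *is a set*
$$Q=\{x\in\mathbb R^E\mid Ax+By\ge a,\ A'x+B'y=a'\ \text{ for some }y\}$$
*that is given by $R$ inequalities and any number of equations, with real coefficients, and that contains $\chi^P$ for every linkage $P$. It has* gap at most $\rho$ *if*
$$\inf\{w^Tx\mid x\in Q\}\ \ge\ \tfrac1\rho\,\min\{w^Tx\mid x\in \mathrm{PP}(G,\mathcal T)\}\quad\text{for all }w\in\{0,1\}^E.$$

Every linkage is a path packing. Hence the definition covers the usual relaxations of both the edge disjoint and the node disjoint problem. An exact formulation of either problem has gap at most 1.

An edge set $F$ is *blocking* if it meets every path packing, that is, if $x(F)\ge1$ is valid for $\mathrm{PP}(G,\mathcal T)$. The following lemma is the easy direction of the factorization theorem of [18], in the approximate form of [3].

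**Lemma 2.2** *If there is a relaxation of size $R$ with gap at most $\rho$, then there are nonnegative functions $f_0,\dots,f_R,g_0,\dots,g_R$ such that, for all linkages $P$ and blocking sets $F$,*
$$|P\cap F|-\tfrac1\rho=\sum_{j=0}^R f_j(P)\,g_j(F).$$

**Proof.** For each $P$ choose $y^P$ such that $(\chi^P,y^P)$ satisfies the system. Let $f_j(P)$ be the slack of the $j$-th inequality at this point, and let $f_0:=1$. For blocking $F$, the value $\omega:=\min\{x(F)\mid x\in Q\}$ is at least $1/\rho$. By linear programming duality there are $g_1(F),\dots,g_R(F)\ge0$ such that, on the solutions of the equations, $x(F)-\omega$ is the combination of the slacks with these coefficients. Set $g_0(F):=\omega-1/\rho$. ∎

For the rest of the paper we fix integers $\rho\ge1$ and $D\ge2$ and put
$$d:=2D,\quad n:=10\rho d,\quad L:=nd+n+1,\quad \varepsilon:=\frac1{24\rho},\quad m:=\Big(\frac{32L}{\varepsilon}\Big)^2D. \tag{1}$$

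## 3 Drawings of Two Paths

We work in the rectangle $[0,7L]\times[0,7]$. The *pins* are the points $p_i:=(7i,5)$ and $q_i:=(7i,2)$, $i=0,\dots,L$, except that $q_0:=(0,6)$. The pins $p_0,q_0,p_L,q_L$ lie on the boundary in this cyclic order. By the Jordan curve theorem, a curve in the rectangle from $p_0$ to $p_L$ meets every such curve from $q_0$ to $q_L$.

The numbers $i=0,\dots,L-1$ are called *stations*. Station $i$ has two *segments*: $\sigma_i$ is to join $p_i$ to $p_{i+1}$, and $\tau_i$ is to join $q_i$ to $q_{i+1}$. Let $S$ be the set of all $2L$ segments.

Each segment has certain *routes*, which are polygonal curves given by their corners. The *default route* is the straight line, except that for $\tau_0$ it is $(0,6),(4,6),(4,2),(7,2)$. For stations $i<j$, the *detour of $\sigma_i$ to $j$* is the route
$$(7i,5),\ (7i{+}3,5),\ (7i{+}3,1),\ (7j{+}2,1),\ (7j{+}2,4),\ (7i{+}6,4),\ (7i{+}6,5),\ (7i{+}7,5),$$
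and the *detour of $\tau_j$ to $i$* is the route
$$(7j,2),\ (7j{+}1,2),\ (7j{+}1,3),\ (7i{+}5,3),\ (7i{+}5,6),\ (7j{+}4,6),\ (7j{+}4,2),\ (7j{+}7,2).$$
Thus a segment has at most $L$ routes. Each route is a simple path of the integer grid, contains no pins other than its ends, and runs from left to right at both ends.

**Definition 3.1** *A* drawing *$z=(z_s)_{s\in S}$ assigns to each segment one of its routes or the symbol $*$, such that routes of different segments meet at most in a common end. Segments with $z_s=*$ are* broken, *and $\operatorname{br}(z)$ is their number.*

*A function $H$ on drawings is* local *if $H=\sum_J H_J$, where $J$ ranges over the subsets of $S$ with $|J|\le D$, and $H_J(z)$ is nonnegative and depends only on $(z_s)_{s\in J}$.*

Every drawing satisfies $\operatorname{br}(z)\ge1$. The next theorem says that local functions cannot certify even the weaker inequality $\operatorname{br}(z)\ge 1/\rho$.

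**Theorem 3.2** *There is no local function $H$ such that, for all drawings $z$,*
$$\Big|H(z)-\big(\operatorname{br}(z)-\tfrac1\rho\big)\Big|\le\frac{\operatorname{br}(z)}{8\rho}. \tag{2}$$

We prepare the proof with two lemmas. A *chain* is a sequence $c=(c_0,\dots,c_\nu)$ of stations with $0=c_0<\dots<c_\nu$ and $\nu\ge1$. Its *routing* is defined as follows. For any two successive members $i<j$ of the chain, $\sigma_i$ takes the detour to $j$ and $\tau_j$ takes the detour to $i$. All other segments take their default routes. Note that segments at stations outside the chain reveal nothing about where the chain ends.

```
6  o═══════╗ ╔═══════════╗ ╔═══════════╗
5  o─────┐ ║ ║ ┌─o─────┐ ║ ║ ┌─o───────╫─────o
4        │ ║ ║ └─────┐ │ ║ ║ └─────┐   ║
3        │ ║ ╚═════╗ │ │ ║ ╚═════╗ │   ║
2        │ ╚═════o═╝ │ │ ╚═════o═╝ │   ╚═════o
1        └───────────┘ └───────────┘
```

Figure 1: The routing of the chain $(0,1,2)$. Circles are pins.

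**Lemma 3.3** *In the routing of a chain $(c_0,\dots,c_\nu)$, routes of different segments meet only in common ends, except for one crossing of $\sigma_{c_\nu}$ with $\tau_{c_\nu}$. Hence breaking any set of segments that includes one of these two gives a drawing.*

**Proof.** Horizontal pieces at heights 2 and 5 stay between the pins of their own segment. For successive chain members $i<j$, the pieces at heights 1 and 4 have abscissae in $[7i+3,7j+2]$, and those at heights 3 and 6 have abscissae in $[7i+5,7j+4]$. The only other horizontal piece is $[0,4]\times\{6\}$. So horizontal pieces meet only in pins.

The vertical pieces have distinct abscissae, of the form $7i+x$ with $i$ in the chain and $x\in\{1,\dots,6\}$. Let $i$ be an inner member of the chain. For $x=1,\dots,6$, the vertical pieces span the heights
$$[2,3],\quad[1,4],\quad[1,5],\quad[2,6],\quad[3,6],\quad[4,5].$$
At heights $1,\dots,6$, the horizontal pieces leave free the following open intervals of values $x$:
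$$(2,3),\quad(1,4),\quad(1,5),\quad(2,6),\quad(3,6),\quad(4,5).$$
Comparing the two lists shows that a vertical piece meets horizontal pieces only at its own two corners.

For $i=c_0$ only a part of this picture is present. The same holds for $i=c_\nu$, except that height 5 is now fully occupied by the default route of $\sigma_i$. There the vertical pieces are those with $x=1,2,4$, and only the last one reaches height 5. ∎

For a chain $c=(c_0,\dots,c_\nu)$ and a station $h>c_\nu$, let $z(c,h)$ be the drawing obtained from the routing of $c$ by breaking $\sigma_{c_\nu}$ and $\tau_h$.

**Lemma 3.4** *If a local function $H$ satisfies (2), then*
$$\sum_{J\supseteq\{\sigma_{c_\nu},\tau_h\}}H_J(z(c,h))\ \ge\ \frac1{2\rho}.$$

**Proof.** Either of the two broken segments of $z:=z(c,h)$ can be repaired. Let $z'$ be the routing of $c$ with only $\sigma_{c_\nu}$ broken. Let $z''$ be the routing of $(c_0,\dots,c_\nu,h)$ with only $\tau_h$ broken. Both are drawings by Lemma 3.3. Moreover, $z'$ differs from $z$ only at $\tau_h$, and $z''$ differs from $z$ only at $\sigma_{c_\nu}$.

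Therefore the terms $H_J(z)$ with $\tau_h\notin J$ sum to at most $H(z')$, and those with $\sigma_{c_\nu}\notin J$ sum to at most $H(z'')$. The remaining terms sum to at least
$$H(z)-H(z')-H(z'')\ge\Big(2-\frac1\rho-\frac2{8\rho}\Big)-2\Big(1-\frac1\rho+\frac1{8\rho}\Big)=\frac1{2\rho}.\qquad∎$$

**Proof of Theorem 3.2.** Suppose that $H$ is local and satisfies (2). Split the nonzero stations into the blocks $B_\nu:=\{(\nu-1)d+1,\dots,\nu d\}$, $\nu=1,\dots,n$, and the set $Z$ of the last $n$ stations. Set $c_0:=0$ and choose $c_\nu\in B_\nu$ uniformly and independently. Then *mark* each of the $2n$ segments $\sigma_{c_1},\dots,\sigma_{c_n}$ and $\tau_h$, $h\in Z$, independently with probability $1/d$.

Let $z^*$ arise from the routing of $(c_0,\dots,c_n)$ by breaking $\sigma_{c_n}$ and all marked segments. This is a drawing, and (2) gives
$$\mathbb E\,H(z^*)\le\tfrac98\,\mathbb E\operatorname{br}(z^*)\le\tfrac98(20\rho+1)<24\rho. \tag{3}$$

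For $\nu\in\{1,\dots,n\}$ and $h\in Z$ put $z^{\nu,h}:=z((c_0,\dots,c_\nu),h)$. Say that a set $J$ with $|J|\le D$ *fits* $(\nu,h)$ if

- the marked segments in $J$ are exactly $\sigma_{c_\nu}$ and $\tau_h$, and
- no segment of $J$ belongs to one of the stations $c_{\nu+1},\dots,c_n$.

The routings of $(c_0,\dots,c_\nu)$ and $(c_0,\dots,c_n)$ differ only at $\sigma_{c_\nu}$ and at these later stations. So if $J$ fits $(\nu,h)$, then $z^*$ and $z^{\nu,h}$ agree on $J$. A set $J$ fits at most one pair. Hence
$$H(z^*)\ge\sum_{\nu,h}\ \sum_{J\text{ fits }(\nu,h)}H_J(z^{\nu,h}).$$

Fix $\nu$ and $h$, and condition on $c_1,\dots,c_\nu$. This determines $z^{\nu,h}$. Let $J$ contain $\sigma_{c_\nu}$ and $\tau_h$. These two segments are both marked with probability $1/d^2$. Given this, any other segment of $J$ prevents the fit with probability at most $1/d$. Indeed, if its station lies in a block $B_\kappa$ with $\kappa>\nu$, then that station has to be chosen as $c_\kappa$. Otherwise the segment has to be marked. Thus $J$ fits with probability at least $(1-D/d)/d^2=1/(2d^2)$. By Lemma 3.4,
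$$\mathbb E\,H(z^*)\ge n^2\cdot\frac1{2d^2}\cdot\frac1{2\rho}=25\rho,$$
contrary to (3). ∎

## 4 A Family of Valid Inequalities

We now build a single planar graph that contains $m$ parallel copies of every route. We write $[m]:=\{1,\dots,m\}$.

**Lemma 4.1** *There are a graph $\Gamma$, a partition of its nodes into sets $U$ and $W$, and a number $\ell$ with the following properties.*

(a) *$\Gamma$ has $O(L^4m^2)$ nodes and is drawn in the rectangle without crossings. The pins $p_0,p_L,q_0,q_L$ are nodes in $U$, and no $[p_0,p_L]$-path of $\Gamma$ is edge disjoint from a $[q_0,q_L]$-path.*

(b) *$U$ is the node set of a family of disjoint trees in $\Gamma$, one for each pin. Each of the four pins in (a) belongs to its own tree. For $s\in S$ and $\lambda\in[m]$, there is a node $u(s,\lambda)$ in the tree of the first pin of $s$, and a node $v(s,\lambda)$ in the tree of its last pin.*

(c) *For $s\in S$, $\lambda\in[m]$ and each $\gamma$ that is a route of $s$ or $*$, there is a sequence $\Lambda(s,\lambda,\gamma)$ of $\ell$ distinct nodes of $W$, called a* lane. *If $\gamma$ is a route, then $u(s,\lambda),\Lambda(s,\lambda,\gamma),v(s,\lambda)$ is a path of $\Gamma$. If $\gamma=*$, then exactly one pair of successive nodes in this sequence is nonadjacent.*

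(d) *For every drawing $z$, the $2Lm$ lanes $\Lambda(s,\lambda,z_s)$ are mutually node disjoint.*

**Proof.** To every triple $(s,\lambda,\gamma)$, where $\gamma$ is a route of $s$, assign an offset in $(0,\frac14)$. We choose all offsets different and, for fixed $s$, increasing with $\lambda$. Remove the first and the last half unit of $\gamma$. Shift each straight piece to its left by the offset, and lengthen or shorten the pieces so that they meet at the corners. We call the resulting curve a *track*. The number $N$ of tracks satisfies $L\le N\le 2L^2m$.

Tracks of the same route are disjoint parallel curves. In a drawing, the shortened routes of two different segments have distance at least 1 in the maximum norm, so their tracks are disjoint too. Since the offsets differ, no two tracks have pieces on a common line. Hence two tracks meet only in proper crossings of a horizontal and a vertical piece, at most 24 times, and no three tracks share a point. No track enters the open square of side 1 centered at a pin.

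Put a node at each end of a track and at each crossing. Replace every crossing node by two adjacent nodes, one incident with the western and southern edges, the other with the eastern and northern edges. Merge parallel edges, if there are any. The result is a plane graph of maximum degree three. Each track has become a path with at most $48N$ nodes, and disjoint tracks have become disjoint paths.

For fixed $(s,\lambda)$, the initial points of the tracks $(s,\lambda,\gamma)$ are consecutive on the right side of the square of the first pin. Make them the leaves of a binary tree inside the square, and join its root to a new node $u(s,\lambda)$. Do the same at the last pin to obtain $v(s,\lambda)$. In each square, connect the nodes $u(\cdot,\cdot)$ and $v(\cdot,\cdot)$ by a tree of maximum degree three in which they are leaves. For $p_0,p_L,q_0,q_L$, make the pin itself a further leaf. These last trees are the trees of (b). Everything can be drawn inside the rectangle without crossings.

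Each track now extends through its two binary trees to a path from $u(s,\lambda)$ to $v(s,\lambda)$ with at most $\ell:=50N$ inner nodes. The first edge of the track lies on no other such path. Subdivide this edge until there are exactly $\ell$ inner nodes, and let them form the lane. Finally, attach to each $u(s,\lambda)$ a pendant path with $\ell$ new nodes, and let it be $\Lambda(s,\lambda,*)$. This proves (b) and (c). Property (d) follows because different pairs $(s,\lambda)$ have disjoint binary trees and pendant paths.

We have $|U|=O(Lm)$ and $|W|\le(N+2Lm)\ell=O(L^4m^2)$. The graph has maximum degree three, and $p_0,p_L,q_0,q_L$ have degree one. Two edge disjoint paths as in (a) would therefore be node disjoint, which is impossible in the rectangle. ∎

A *$K_t$ minor* of $G$ consists of $t$ disjoint node sets, the *branch sets*, which induce connected subgraphs and are pairwise joined by edges. From now on we assume that $G$ has such a minor, that the terminals lie in different branch sets, that $2\le k\le t/4$, and that
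$$|U|+|W|^2\le t/2. \tag{4}$$

Fix a spanning tree in each branch set and one *connecting edge* between any two branch sets. Let $E_0$ consist of the edges of the spanning trees and, for each $i\ge3$, the connecting edge between the branch sets of $l_i$ and $r_i$. Take a set $Y$ of $|W|^2$ new symbols, called *names*. By (4) we can identify the elements of $U\cup Y$ with distinct branch sets that avoid $l_3,r_3,\dots,l_k,r_k$. We do so in such a way that $p_0,p_L,q_0,q_L$ are the branch sets of $l_1,r_1,l_2,r_2$, respectively.

**The inequalities.** An injective map $b:W\to Y$ turns $\Gamma$ into a graph $\Gamma_b$ on $U\cup Y$. Let $F_b$ consist of all edges of $G$ that neither lie in $E_0$ nor are connecting edges corresponding to edges of $\Gamma_b$. If $E\setminus F_b$ were a path packing, contracting the spanning trees would give two edge disjoint paths forbidden by Lemma 4.1 (a). So $F_b$ is blocking, and
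$$x(F_b)\ge1$$
is valid for $\mathrm{PP}(G,\mathcal T)$.

**The linkages.** Let $\Omega:=[m]\times Y^\ell$. An element $\alpha=(\lambda_s,y_s)_{s\in S}$ of $\Omega^S$ is *proper* if its $2L\ell$ names are distinct. For proper $\alpha$, take the sequences $u(s,\lambda_s),y_s,v(s,\lambda_s)$ and join them through the trees of the pins. This gives a $[p_0,p_L]$-path and a $[q_0,q_L]$-path in the complete graph on $U\cup Y$, and they are node disjoint. Their connecting edges can be completed by edges of $E_0$ to a linkage $P_\alpha$ for all of $\mathcal T$.

The number $|P_\alpha\cap F_b|$ counts the edges of these two paths that are missing in $\Gamma_b$. It lies between 1 and $t$. For $\alpha\in\Omega^S$ and an arbitrary map $b:W\to Y$ we set
$$M(\alpha,b):=\begin{cases}|P_\alpha\cap F_b|-1/\rho,&\text{if $\alpha$ is proper and $b$ is injective,}\\ 0,&\text{otherwise.}\end{cases}$$

Let $z$ be a drawing, let $b$ be injective, and let $\lambda_s\in[m]$ for $s\in S$. Then $\alpha=\big(\lambda_s,\,b(\Lambda(s,\lambda_s,z_s))\big)_{s\in S}$ is proper by Lemma 4.1 (d), and Lemma 4.1 (c) yields
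$$M(\alpha,b)=\operatorname{br}(z)-1/\rho. \tag{5}$$

## 5 A Lower Bound for PP$(G,\mathcal T)$

In this section we show that a short nonnegative factorization of $M$ would yield a local function of the kind excluded in Section 3.

**Theorem 5.1** *Under the assumptions of Section 4, let $M(\alpha,b)=\sum_{j=0}^R f_j(\alpha)g_j(b)$ with nonnegative functions $f_j,g_j$. Then $R+1>2^D/(96\rho t)$.*

The proof rests on Lemmas 5.2 and 5.3. All expectations refer to uniform distributions, and $\|\varphi\|:=(\mathbb E|\varphi|^D)^{1/D}$. In particular, $b$ is now a uniformly random map $W\to Y$.

Let $I\subseteq S$ and $\varphi:\Omega^I\to\mathbb R$. For $J\subseteq I$ and $\beta\in\Omega^J$, let $\varphi_J(\beta)$ be the average of $\varphi$ over all arguments that agree with $\beta$ on $J$. We call $\varphi$ *spread* if $\varphi\ge0$ and $\varphi_J(\beta)\le2^{|J|}\,\mathbb E\varphi$ for all $J$ and $\beta$. For a drawing $z$ define
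$$(T_z\varphi)(b):=m^{-|I|}\sum_{\lambda\in[m]^I}\varphi\Big(\big(\lambda_s,\,b(\Lambda(s,\lambda_s,z_s))\big)_{s\in I}\Big).$$
This function depends on $z$ only through $(z_s)_{s\in I}$.

By Lemma 4.1 (d), for fixed $z$ the $2Lm$ sequences $b(\Lambda(s,\lambda,z_s))$ are independent and uniform in $Y^\ell$. Hence $\mathbb E\,T_z\varphi=\mathbb E\varphi$. Moreover, if $\varphi$ and $\psi$ have disjoint index sets, then $T_z(\varphi\psi)=T_z\varphi\cdot T_z\psi$, and the two factors are independent.

**Lemma 5.2** *If $\varphi$ is spread, then $\|T_z\varphi-\mathbb E\varphi\|\le\frac\varepsilon2\,\mathbb E\varphi$ for every drawing $z$.*

**Proof.** We begin with one coordinate. For $\psi:\Omega\to\mathbb R$ and independent uniform $X_1,\dots,X_m\in Y^\ell$, put $\xi_\lambda:=\psi(\lambda,X_\lambda)$ and
$$(\Delta\psi)(X_1,\dots,X_m):=\frac1m\sum_\lambda\xi_\lambda-\mathbb E\psi=\frac1m\sum_\lambda(\xi_\lambda-\mathbb E\xi_\lambda).$$
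Let $\xi'_\lambda$ be independent copies of the $\xi_\lambda$, and let $\zeta_\lambda$ be independent random signs. By Jensen's inequality and symmetry,
$$m\|\Delta\psi\|\le\Big\|\sum_\lambda(\xi_\lambda-\xi'_\lambda)\Big\|=\Big\|\sum_\lambda\zeta_\lambda(\xi_\lambda-\xi'_\lambda)\Big\|\le2\Big\|\sum_\lambda\zeta_\lambda\xi_\lambda\Big\|.$$
Khintchine's inequality states that $\|\sum\zeta_\lambda a_\lambda\|\le(D\sum a_\lambda^2)^{1/2}$ for real numbers $a_\lambda$. Together with convexity it gives
$$\Big\|\sum_\lambda\zeta_\lambda\xi_\lambda\Big\|^D\le\mathbb E\Big(D\sum_\lambda\xi_\lambda^2\Big)^{D/2}\le(Dm)^{D/2}\,\mathbb E\,\frac1m\sum_\lambda|\xi_\lambda|^D=(Dm)^{D/2}\|\psi\|^D.$$
Thus $\|\Delta\psi\|\le\eta\|\psi\|$, where $\eta:=2\sqrt{D/m}=\varepsilon/(16L)$.

Let $\Delta^J$ denote the application of $\Delta$ in every coordinate of $J$. Using the bound in one coordinate at a time, with all other variables fixed, we see that $\Delta^J$ multiplies norms by at most $\eta^{|J|}$. The operator $T_z$ applies $\mathbb E+\Delta$ in every coordinate $s\in I$, with $X_\lambda=b(\Lambda(s,\lambda,z_s))$. Expanding the product gives $T_z\varphi=\sum_{J\subseteq I}\Delta^J\varphi_J$, where the term for $J=\emptyset$ is $\mathbb E\varphi$. Therefore
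$$\|T_z\varphi-\mathbb E\varphi\|\le\sum_{J\ne\emptyset}(2\eta)^{|J|}\,\mathbb E\varphi\le\big((1+2\eta)^{2L}-1\big)\mathbb E\varphi\le(e^{\varepsilon/4}-1)\,\mathbb E\varphi\le\tfrac\varepsilon2\,\mathbb E\varphi.\qquad∎$$

**Lemma 5.3** *For all $f:\Omega^S\to[0,1]$ and $g:Y^W\to[0,1]$ there is a local function $H$ such that, for every drawing $z$,*
$$\big|\,\mathbb E[g\,T_zf]-H(z)\big|\le\varepsilon H(z)+2^{1-D}.$$

**Proof.** We first decompose $f$. If $\mathbb Ef>2^{-D}$, choose $J\subseteq S$ and $\beta\in\Omega^J$ to maximize $2^{-|J|}f_J(\beta)$. The maximum is at least $\mathbb Ef$, and $f_J\le1$, so $|J|<D$. Let $\varphi:=f(\beta,\cdot)$, a function on $\Omega^{S\setminus J}$. Its mean is $\mu:=f_J(\beta)>0$. By maximality,
$$\varphi_{J'}(\beta')=f_{J\cup J'}(\beta,\beta')\le2^{|J'|}\mu$$
for all $J'\subseteq S\setminus J$ and $\beta'\in\Omega^{J'}$. Thus $\varphi$ is spread.

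Let $\psi$ be the indicator function of $\beta$ on $\Omega^J$. Subtract the *piece* $\psi\varphi$ from $f$ and repeat. Each step replaces some positive values of $f$ by zero. So the process ends, and it expresses the original $f$ as a sum of pieces and a nonnegative remainder of mean at most $2^{-D}$. The remainder contributes between 0 and $2^{-D}$ to $\mathbb E[g\,T_zf]$.

For a piece $\psi\varphi$ put $H'(z):=\mu\,\mathbb E[g\,T_z\psi]$. This is nonnegative and depends only on $(z_s)_{s\in J}$. We apply the elementary inequality $|x|\le\varepsilon\mu+|x|^D/(\varepsilon\mu)^{D-1}$ to $x=T_z\varphi-\mu$. Using $g\le1$, the independence of $T_z\psi$ and $T_z\varphi$, and Lemma 5.2, we obtain
$$\begin{aligned}\big|\mathbb E[g\,T_z(\psi\varphi)]-H'(z)\big|&\le\mathbb E\big[g\,T_z\psi\,|T_z\varphi-\mu|\big]\\ &\le\varepsilon H'(z)+\mathbb E\psi\cdot\frac{(\varepsilon\mu/2)^D}{(\varepsilon\mu)^{D-1}}\\ &\le\varepsilon H'(z)+2^{-D}\,\mathbb E[\psi\varphi].\end{aligned}$$
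Let $H$ be the sum of the functions $H'$ over all pieces. The means of the pieces sum to at most 1, and the claim follows. ∎

**Proof of Theorem 5.1.** Suppose that $R+1\le2^D/(96\rho t)$, that is, $4t(R+1)2^{-D}\le\varepsilon$. Drop the terms with $g_j\equiv0$ and scale the others so that $\max g_j=1$. Since $M\le t$, we then have $f_j\le t$.

The probability $\pi$ that $b$ is injective is at least $1-\binom{|W|}2/|Y|\ge\frac12$. By (5), every drawing $z$ satisfies
$$\sum_j\mathbb E[g_j\,T_zf_j]=\pi\,\big(\operatorname{br}(z)-1/\rho\big).$$
Apply Lemma 5.3 to each pair $f_j/t$, $g_j$. Add the resulting local functions and multiply the sum by $t/\pi$. This gives a local function $H$ with
$$\big|\operatorname{br}(z)-1/\rho-H(z)\big|\le\varepsilon H(z)+4t(R+1)2^{-D}\le\varepsilon H(z)+\varepsilon.$$
In particular $(1-\varepsilon)H(z)\le\operatorname{br}(z)$, so $H(z)\le2\operatorname{br}(z)$. As $\operatorname{br}(z)\ge1$, the right hand side is at most $3\varepsilon\operatorname{br}(z)=\operatorname{br}(z)/(8\rho)$. This contradicts Theorem 3.2. ∎

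We can now state the main result.

**Theorem 5.4** *There is an absolute constant $C$ with the following property. Let $G$ be an undirected graph with a $K_t$ minor, and let $\mathcal T$ be a list of $k$ terminal pairs, $2\le k\le t/4$, whose terminals lie in different branch sets. If $\rho\ge1$ and $D\ge2$ are integers with $t\ge C\rho^{24}D^{36}$, then every relaxation with gap at most $\rho$ has size greater than $2^D/(96\rho t)-1$. In particular, as $t\to\infty$:*

(a) *Every linear system whose solution set projects onto $\mathrm{PP}(G,\mathcal T)$ has $2^{\Omega(t^{1/36})}$ inequalities.*

(b) *Every relaxation with gap at most $t^{1/60}$ has size $2^{\Omega(t^{1/60})}$.*

*The same statements hold for node disjoint paths.*

**Proof.** By (1), $L=O(\rho D^2)$ and $m=O(\rho^4D^5)$. Hence $|U|+|W|^2=O(L^8m^4)=O(\rho^{24}D^{36})$, and (4) holds for a suitable $C$. Lemma 2.2 turns a relaxation of size $R$ into a factorization of $M$ with $R+1$ terms, where we set the factors to zero for improper $\alpha$ and noninjective $b$. Theorem 5.1 then gives the bound.

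For (a) take $\rho=1$, and for (b) take $\rho=\lceil t^{1/60}\rceil$. In both cases choose $D$ as large as possible. The node disjoint case is included in Definition 2.1. ∎

The theorem applies to complete graphs with any two terminal pairs. It also applies to the two-layer grid on $\{1,\dots,t\}^2\times\{1,2\}$, a basic model of VLSI routing. There the $i$-th branch set consists of row $i$ of the lower layer and column $i$ of the upper layer. The terminals $l_1,r_1,l_2,r_2$ may be the first nodes of four successive rows of the lower layer, so that they are consecutive on its boundary.

The connection between factorizations and formulas observed by Hrubeš [10] gives a further consequence.

**Corollary 5.5** *A monotone Boolean formula in the edge variables that recognizes the nonplanar graphs on $t+1$ nodes has $2^{\Omega(t^{1/36})}$ leaves.*

**Proof.** Take $G=K_t$, $k=2$ and $\rho=1$. Add a wheel with a new center and the outer cycle $p_0,q_0,p_L,q_L$. Each $\Gamma_b$ stays planar, since the wheel can be drawn outside the rectangle. Each $P_\alpha$ becomes a subdivision of $K_5$. By fixing variables, a formula with $r$ leaves therefore yields one that accepts all $P_\alpha$ and rejects all $\Gamma_b$.

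By Karchmer and Wigderson [11], the pairs of a proper $\alpha$ and an injective $b$ can then be partitioned into at most $r$ product sets, each with an edge $e$ that lies in $P_\alpha\cap F_b$ throughout the set. On such a set,
$$M(\alpha,b)=\sum_{e'\ne e}\chi^{P_\alpha}_{e'}\chi^{F_b}_{e'}.$$
So $M$ has a nonnegative factorization with at most $rt^2$ terms, and Theorem 5.1 applies with $D=\lfloor(t/C)^{1/36}\rfloor$. ∎

## Final Remarks

The number of pairs in Theorem 5.4 cannot be lowered, since one pair gives a flow problem. We have made no effort to optimize the exponents. Is the true size of an exact formulation for $K_t$ exponential in $t$, or in $\sqrt t$? The theorem does not exclude an explicit description by exponentially many inequalities. Nor does it restrict cutting plane methods, whose constraints depend on the lengths.

For the program proposed in [9], the result identifies large clique minors as an obstacle to small formulations. We do not know whether they are the only one. For fixed $k$, does every class of graphs with an excluded minor admit formulations of $\mathrm{PP}(G,\mathcal T)$ of polynomial size?

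Finally, an exponential lower bound for semidefinite formulations of the matching polytope has recently been announced [13]. Our proof is confined to linear formulations, and we leave open whether small semidefinite programs can describe or approximate the polytope of two disjoint paths.
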